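# Hawkes process with an arbitrary bounded diffusion-driven baseline: efficient inference on a parametric kernel in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multivariate Hawkes process whose spontaneous rate is an unknown function of a covariate diffusing in $\mathbb R^m$. We show that a parametric, exponentially decaying, subcritical kernel can be estimated at rate $\sqrt T$, uniformly over all measurable baselines lying between two known positive constants, for every fixed $m$. The covariate must be an autonomous, geometrically ergodic Markov process whose transition probabilities are locally Hölder in the starting point. This last property holds for large classes of elliptic and hypoelliptic diffusions, some with merely measurable drift. The resulting confidence sets are asymptotically valid uniformly in the baseline. At interior parameters, the estimator attains the semiparametric efficiency bound of continuous observation, although it reads the covariate on a time grid whose step may tend to zero arbitrarily slowly. A counterexample shows that geometric ergodicity alone does not give the uniform $\sqrt T$ rate.

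**Keywords:** Hawkes process, diffusion covariate, semiparametric efficiency, confounding, hypoellipticity, discrete observation.

## 1. Introduction

Two hippocampal neurons may fire together because one excites the other, or because both respond to the position of the animal. Sadeler Perrin, Bonnet, Dion-Blanc and Samson [1] proposed a model containing both mechanisms. A covariate solves

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)\sim\pi_0, \tag{1.1}$$

in $\mathbb R^m$, and a point process $N=(N_1,\dots,N_d)$ has intensity

$$\lambda(t)=g(X(t^-))+\int_{(0,t)}h_\theta(t-s)\,dN(s). \tag{1.2}$$

The vector $g$ collects the place fields and the matrix $h_\theta$ describes the interactions.

Inference in [1] takes place within a finite-dimensional family of baselines. This restriction matters, because a common input missed by that family can appear as excitation [2, 3]. We ask how much must be known about $g$ to make valid and efficient statements about $\theta$. For a diffusive covariate, upper and lower bounds turn out to be enough.

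### State of the art

The likelihood theory of [1] builds on [4, 5]. It assumes a parametric baseline, an exponential kernel, continuous observation of $X$ and a positive definite $\sigma\sigma^\top$. The hypoelliptic case is discussed and simulated there. Covariate effects are also parametric in the network model of [6], while [7] treats smooth baselines depending on time. Semiparametric efficiency is studied in [8] for nonparametric kernels and constant baselines, and optimal estimating equations are studied in [9].

Adjusting for an unknown function of a covariate is a classical problem. Partialling out [10], double machine learning [11] and its counterpart for counting processes [12] require convergence rates for the nuisance functions. With independent observations, some such requirement is unavoidable. For standard covariate-adjusted functionals, the parametric rate needs the Hölder indices of two regression functions to add up to at least $m/2$ [13]. Without smoothness there are general impossibility theorems [14, 15].

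We assume neither smoothness of the baseline nor a rate for estimating it. The covariate needs only one Hölder exponent, which may be arbitrarily small whatever $m$ is. We know of no earlier result of this kind.

Our method combines several existing ideas. Powers of a projected transition operator, as in Proposition 3.3, are the "orthogonal dynamics" of the Mori–Zwanzig formalism [16]. Successive centering is one pass of backfitting [17]. Lagged instruments are classical [18], and regression on past observations is used to remove hidden dynamics in [19]. The new point is that, for a diffusive confounder, this combination reduces the approximation bias below every power of $T$.

### Contribution and paper organization

Under Assumptions 2.1–2.3 (bounded baseline, regular parametric kernel, geometric ergodicity and Hölder transitions), and for a sampling step tending to zero, we prove the following.

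- An explicit estimator of $\theta$ is $\sqrt T$-consistent and, after studentization, asymptotically normal uniformly in $g$ (Theorem 3.1).
- At interior parameters it is efficient, even among regular estimators that know the whole path of $X$ and its law (Theorem 3.2).
- Confidence sets and tests of connectivity are asymptotically valid uniformly in $g$ (Corollary 4.1).

We also show that the Hölder condition cannot simply be dropped (Theorem 3.4).

Section 2 presents the model, Section 3 the estimator and the main results, and Section 4 the tests. The longer proofs are in the appendices.

## 2. Hawkes process with an unspecified baseline

### 2.1 Notation

We write $\mathcal F_t=\sigma(X(s),N(s):s\le t)$ and $dM=dN-\lambda\,dt$. For a signed measure, $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. The symbol $\nabla$ denotes differentiation in the parameter, and $\|\cdot\|_q$ is the $L^q$ norm of a function or of a random variable. Constants $c,C>0$ may change from line to line and do not depend on $T$, $\theta$ or $g$.

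### 2.2 Model description

The covariate is a càdlàg Markov process in $\mathbb R^m$ with transition kernels $P_t$. Given $X$, the process $N$ is built as in [20]. Immigrants of type $i$ arrive at rate $g_i(X(t))$, and each starts an independent cluster. The law of $(X,N)$ is denoted by $\mathbb P_{\theta,g}$. By construction, $X$ is Markov and $M$ is a martingale for $(\mathcal F_t)$.

**Assumption 2.1 (Baseline and kernel).** The baseline belongs to the set $\mathcal G$ of all Borel maps $\mathbb R^m\to[g_-,g_+]^d$, where $0<g_-<g_+<\infty$ are known.

The set $\Theta\subset\mathbb R^p$ is compact and convex. The map $\vartheta\mapsto h_\vartheta(t)$ is $C^2$ on $\Theta$, and its derivatives of orders $0,1,2$ are bounded by $Ce^{-ct}$.

The true parameter lies in a compact subset $\Theta_0$ of the interior of $\Theta$. For $\theta\in\Theta_0$, the kernel $h_\theta$ is nonnegative, $\int h_\theta$ has spectral radius less than one, and

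$$\|h_\vartheta-h_\theta\|_2\ge c|\vartheta-\theta|\qquad\text{for all }\vartheta\in\Theta. \tag{2.1}$$

This covers the exponential kernels of [1] with unknown positive amplitudes and decay rates. It also covers linear families $h_\vartheta=\sum_q\vartheta_q\phi_q$ with linearly independent, exponentially bounded $\phi_q$. In the linear case the true kernel may have zero entries, since nonnegativity is required on $\Theta_0$ only.

### 2.3 Assumptions on the covariate

**Assumption 2.2 (Geometric ergodicity).** There is an invariant probability $\pi$ such that
$$\int\|P_t(x,\cdot)-\pi\|\,(\pi+\pi_0)(dx)\le Ce^{-ct}.$$

The *stationary version* of the model is the same construction on the whole time line, with $X$ stationary.

**Assumption 2.3 (Hölder transitions).** There are $a\in(0,1]$ and a nondecreasing function $\kappa\ge1$ such that, for all $\ell\ge1$ and $x,y\in[-\ell,\ell]^m$,
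$$\|P_{1/\ell}(x,\cdot)-P_{1/\ell}(y,\cdot)\|\le\kappa(\ell)\,|x-y|^a .$$

**Proposition 2.4.** A non-explosive Markov solution of (1.1) satisfies Assumption 2.3 in each of the following cases.

1. The coefficients are Lipschitz, and $\sigma$ is square with bounded inverse.
2. The matrix $\sigma$ is constant and $b(x)=\Phi x+\sigma F(x)$, where $[\sigma,\Phi\sigma,\dots,\Phi^{m-1}\sigma]$ has rank $m$ and $F$ is Borel with polynomial growth.
3. The coefficients are smooth and satisfy the parabolic Hörmander condition at every point.

In the first two cases, $\kappa$ grows at most polynomially.

The proof, which uses standard arguments, is in Appendix E. The Kramers oscillator simulated in [1] belongs to case 2, and its geometric ergodicity is proved in [21].

## 3. Inference via successive centering

### 3.1 Statistical procedure

We observe $N$ on $[0,T]$ and the frames $X_l=X(t_l)$, where $t_l=l\Delta$. The step $\Delta=\Delta_T$ satisfies

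$$\Delta\to0,\qquad \Delta\ge1/\log T,\qquad \log\kappa(\Delta^{-2})=o(\log T). \tag{3.1}$$

The last two conditions only prevent $\Delta$ from being too small, so they can be met by discarding frames. The third is automatic when $\kappa$ grows polynomially. Otherwise, an upper bound on the growth of $\kappa$ is the only information needed about the law of $X$.

Set
$$n=\lceil\Delta^{-1/2}\rceil,\qquad L=(\log T)^2,\qquad k=\lfloor T^{1/(8m)}\rfloor^m .$$
Thus $n\to\infty$ and $n\Delta\to0$. Cut $B=[-1/\Delta,1/\Delta)^m$ into $k$ congruent cubes, called *cells*. Define

$$Y^\vartheta(t)=\int_{(t-L,t)}h_\vartheta(t-s)\,dN(s),\qquad D(l)=\frac{N((t_l,t_{l+1}])}{\Delta},\qquad R^\vartheta(l)=D(l)-\frac1\Delta\int_{t_l}^{t_{l+1}}Y^\vartheta(t)\,dt,$$

and put $y^\vartheta(l)=Y^\vartheta(t_l)$. We use two blocks of frames,
$$I_1=\{l:\sqrt T\le t_l<2\sqrt T\},\qquad I_2=\{l:3\sqrt T\le t_l\le T-\Delta\}.$$

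On a block $I$, let $\langle U\rangle$ be the average of a sequence $U$. Put $\langle U,V\rangle=\langle UV\rangle$ and $\|U\|_I^2=\langle|U|^2\rangle$.

For $0\le j\le n$, let $\chi_j(l)=\mathbf 1\{X_{l-j}\in B\}$. Let $\hat\Pi_jU(l)$ be the average of $U(l')$ over those $l'\in I$ for which $X_{l'-j}$ lies in the same cell as $X_{l-j}$, and set it to zero if $X_{l-j}\notin B$. *Centering at lag $j$* is the operator
$$\hat Q_jU=\chi_jU-\hat\Pi_jU .$$
Both $\hat\Pi_j$ and $\hat Q_j$ are orthogonal projections for $\langle\cdot,\cdot\rangle$.

**Algorithm 1.**

1. *Pilot, on $I_1$.* Let $\tilde\theta$ minimize $\|\hat Q_0(D-y^\vartheta)\|_{I_1}$ over $\Theta$. On each visited cell, let $\tilde g$ be the value of $\hat\Pi_0(D-y^{\tilde\theta})$, clipped to $[g_-,g_+]^d$. Elsewhere set $\tilde g_i=g_-$.

2. *Instruments, on $I_2$.* For each component $i$, let $Z_i(l)=\nabla Y_i^{\tilde\theta}(t_{l-n})$. Let $1/w_i(l)$ be $\tilde g_i(X_{l-n})+Y_i^{\tilde\theta}(t_{l-n})$, clipped to $[g_-,L]$. With $0/0=0$, set
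$$\hat r_i=\hat\Pi_n(w_iZ_i)/\hat\Pi_nw_i,\qquad \hat H_i=\chi_nw_i(Z_i-\hat r_i).$$

3. *Estimator, on $I_2$.* Let $\hat\theta$ be a zero in $\Theta$ closest to $\tilde\theta$ of
$$\Psi(\vartheta)=\sum_{i=1}^d\big\langle\hat H_i,\ \hat Q_n\cdots\hat Q_1\hat Q_0R_i^\vartheta\big\rangle .$$
Take $\hat\theta=\tilde\theta$ if there is no zero.

4. *Variance, on $I_2$.* Set $\hat J=\sum_i\langle\hat H_iZ_i^\top\rangle$, $\hat V=\sum_i\langle\hat H_i\hat H_i^\top D_i\rangle$ and $\hat\Sigma=\hat J^{-1}\hat V\hat J^{-1}$. Take $\hat\Sigma=\mathrm{Id}$ if $\hat J$ or $\hat V$ is singular.

Ties are broken measurably.

### 3.2 Asymptotic behavior of the estimator

In the stationary version, put $\lambda^*=g(X(0))+\int_{(-\infty,0)}h_\theta(-s)\,dN(s)$ and $Z_i^*=\nabla\lambda_i^*$. Define

$$r_i^*(x)=\frac{\mathbb E[Z_i^*/\lambda_i^*\mid X(0)=x]}{\mathbb E[1/\lambda_i^*\mid X(0)=x]},\qquad 
\Gamma=\sum_{i=1}^d\mathbb E\left[\frac{\big(Z_i^*-r_i^*(X(0))\big)^{\otimes2}}{\lambda_i^*}\right].$$

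**Theorem 3.1 (Uniform asymptotic normality).** Suppose that Assumptions 2.1–2.3 and (3.1) hold.

1. Let $(\theta_T,g_T)$ be any sequence in $\Theta_0\times\mathcal G$. Under $\mathbb P_{\theta_T,g_T}$, the eigenvalues of $\hat\Sigma$ lie in $[c,C]$ with probability tending to one, and
$$\sqrt T\,\hat\Sigma^{-1/2}(\hat\theta-\theta_T)\xrightarrow{\mathcal L}\mathcal N(0,\mathrm{Id}).$$

2. For fixed $(\theta,g)\in\Theta_0\times\mathcal G$, the matrix $\Gamma$ is positive definite, $\hat\Sigma\to\Gamma^{-1}$ in probability, and
$$\sqrt T(\hat\theta-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\Gamma^{-1}).$$

Call an estimator $\check\theta$ *regular* at $(\theta,g)$ if $\sqrt T(\check\theta-\theta_T)$ has the same limit law under all sequences

$$(\theta_T,g_T)=(\theta+u/\sqrt T,\ g+f/\sqrt T),\qquad u\in\mathbb R^p,\quad f\text{ bounded Borel}. \tag{3.2}$$

**Theorem 3.2 (Efficiency).** Under the same assumptions, let $\theta$ be interior to $\Theta_0$ and let $g$ take its values in a compact subset of $(g_-,g_+)^d$. Then $\hat\theta$ is regular at $(\theta,g)$. The limit law of every regular estimator is the convolution of $\mathcal N(0,\Gamma^{-1})$ with a probability measure. This holds even for estimators using $N$, the whole path of $X$ on $[0,T]$, and the law of $X$.

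The proofs are in Appendices B and C.

*Sketch of proof of Theorem 3.1.* At the true parameter, $R^\theta(l)$ is essentially an unknown function of $X_l$ plus a martingale difference. Centering at lag $0$ removes a histogram approximation of that function, which may be very poor.

Seen from one frame earlier, however, the remainder has a Hölder conditional mean. Centering at lag $1$ therefore reduces it by a small power of $T$. The new remainder is again Hölder when seen from the frame before, and the gains multiply. After $n$ steps, the remainder is almost exactly uncorrelated with everything that happened before $t_{l-n}$.

The cost is the estimation of $(n+1)k$ cell means, which grows additively with the number of steps. Finally, the delay $n\Delta$ tends to zero, so the instruments approach those of the efficient score.

### 3.3 A useful result: the effect of successive centering

We work in the stationary version, with sequences $U(l)$ obtained by shifting $U(0)$. The population analogues of $\hat\Pi_j$ and $\hat Q_j$ are

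$$\Pi_jU(l)=\sum_{\text{cells }A}\mathbf 1\{X_{l-j}\in A\}\,\mathbb E[U(0)\mid X_{-j}\in A],\qquad Q_jU=\chi_jU-\Pi_jU .$$

They are orthogonal projections in $L^2(\mathbb P)$.

For a function $f$ on $\mathbb R^m$, let $\Pi f$ equal the $\pi$-average of $f$ on each cell and vanish off $B$. Put $Qf=\mathbf 1_Bf-\Pi f$. Both $\Pi f$ and $Qf$ are set to zero on $\pi$-null cells, which are omitted from the sum above.

**Proposition 3.3.** Suppose that Assumptions 2.2, 2.3 and (3.1) hold, and let $\eta=T^{-a/(9m)}$. For $T$ large and every bounded Borel $f$,

$$\|QP_uf\|_\infty\le\eta\|f\|_\infty\qquad\text{for all }u\ge\Delta^2. \tag{3.3}$$

Moreover, if $0\le j\le n$ and $U(l)=f(X_{l-j})$, then

$$\mathbb E\big[Q_n\cdots Q_{j+1}U(l)\mid\mathcal F_{t_{l-n}}\big]=(QP_\Delta)^{n-j}f(X_{l-n}), \tag{3.4}$$

which is at most $\eta^{n-j}\|f\|_\infty$ in absolute value.

*Proof.* Cells have diameter $T^{-1/(8m)+o(1)}$. Write $P_uf=P_{\Delta^2}P_{u-\Delta^2}f$ and apply Assumption 2.3 with $\ell=\Delta^{-2}$. The oscillation of $P_uf$ on a cell is then at most $T^{-a/(8m)+o(1)}\|f\|_\infty$, which gives (3.3).

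Suppose that $\mathbb E[V(l)\mid\mathcal F_{t_{l-q}}]=\varphi(X_{l-q})$. By the Markov property, $\mathbb E[V(l)\mid\mathcal F_{t_{l-q-1}}]=P_\Delta\varphi(X_{l-q-1})$. Hence $\Pi_{q+1}V(l)=\Pi P_\Delta\varphi(X_{l-q-1})$, and
$$\mathbb E[Q_{q+1}V(l)\mid\mathcal F_{t_{l-q-1}}]=QP_\Delta\varphi(X_{l-q-1}).$$
Induction on $q$ gives (3.4). ∎

### 3.4 Discussion of the assumptions

It is observed in [1] that most of the parametric theory uses only the Markov and ergodic properties of $X$. With an unspecified baseline, these properties are no longer enough.

**Theorem 3.4 (Ergodicity does not suffice).** Let $d=1$, $[g_-,g_+]=[1/2,3/2]$, $\Theta_0=[0,1]$ and $h_\theta(t)=\theta(e^{-t}-e^{-1})_+$. There is a stationary càdlàg Markov process in $\mathbb R^4$, satisfying Assumption 2.2, such that for every $z>0$,

$$\liminf_{T\to\infty}\ \inf_{\check\theta}\ \sup_{(\theta,g)\in\Theta_0\times\mathcal G}\mathbb P_{\theta,g}\big(\sqrt T|\check\theta-\theta|\ge z\big)\ge\frac12 .$$

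The infimum is over all estimators using $(X,N)$ on $[0,T]$ and the law of $X$.

The proof is in Appendix D. It combines a random-function prior, as in [14], with the second-order resemblance between Hawkes and Cox processes noted in [2].

## 4. Confidence sets and statistical testing

Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of the chi-squared law with $p$ degrees of freedom. Let $z_{1-\alpha/2}$ be the standard Gaussian quantile.

**Corollary 4.1.** Under the assumptions of Theorem 3.1,

$$\sup_{(\theta,g)\in\Theta_0\times\mathcal G}\Big|\mathbb P_{\theta,g}\Big(T(\hat\theta-\theta)^\top\hat\Sigma^{-1}(\hat\theta-\theta)\le q_{1-\alpha}\Big)-(1-\alpha)\Big|\to0 .$$

For $v\neq0$, consider the test that rejects $v^\top\theta=0$ when
$$\sqrt T\,|v^\top\hat\theta|>z_{1-\alpha/2}\,(v^\top\hat\Sigma v)^{1/2}.$$
Its rejection probability tends to $\alpha$ uniformly over the null hypothesis. It tends to one along every sequence $(\theta_T,g_T)$ in $\Theta_0\times\mathcal G$ with $\sqrt T|v^\top\theta_T|\to\infty$.

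*Proof.* Apply Theorem 3.1(1) along arbitrary sequences of parameters. ∎

For example, take exponential kernels with known decay rates, and let $v$ select one amplitude. The procedure then tests whether one neuron excites another, with no model for the shape of either place field.

## 5. Conclusion and discussion

For a covariate satisfying Assumptions 2.2 and 2.3, efficient inference on a parametric kernel requires only bounds on the baseline. Ellipticity is not needed, and neither is a fast-sampling condition such as $T\Delta^2\to0$.

The results are asymptotic with $m$ fixed. Constants and remainders depend on $m$ and on the law of $X$, and the tuning was chosen to keep the proofs short. We make no finite-sample claim. The full Markov state must be recorded, including the velocity in kinetic models. Unbounded baselines, nonparametric kernels and feedback from $N$ to $X$ are not covered.

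## Appendix A. Notation and technical results

A quantity is *negligible* if it is $O(T^{-q})$ for every $q$. For random variables this refers to the $L^2$ norm. Both $e^{-cL}$ and $\eta^n$ are negligible.

Factors $T^{o(1)}$ are deterministic and uniform in $j\le n$. By (3.1), $L$, $1/\Delta$ and $2^n$ are such factors. We write $U_T\prec u_T$ if $U_T=o_{\mathbb P}(T^\epsilon u_T)$ for every $\epsilon>0$.

We use the martingale central limit theorem [22] in the following form. Let $K_i$ be predictable processes depending on $T$. If $\sum_i\int K_iK_i^\top\lambda_i\,dt$ converges in probability to a constant matrix $V$, and $\sum_i\mathbb E\int|K_i|^4\lambda_i\,dt\to0$, then $\sum_i\int K_i\,dM_i\to\mathcal N(0,V)$ in law.

Let $\mathcal C_i$ be the cluster of a type $i$ immigrant at time zero, including the immigrant, and let $|\mathcal C_i|$ be its size. By compactness, for small $c$ the matrices $\int e^{ct}h_\theta(t)\,dt$, $\theta\in\Theta_0$, are each dominated by one of finitely many subcritical matrices. Two standard consequences follow, uniformly on $\Theta_0$. First, $\mathbb E|\mathcal C_i|^q\le C_q$ for every $q$. Second, the expected number of points of $\mathcal C_i$ after time $u$ is at most $Ce^{-cu}$.

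**Lemma A.1.** Let $\varphi:\mathbb R\to\mathbb R^d$ be bounded and integrable, and let $q\ge2$ be an integer. In the stationary version,

$$\mathbb E\Big[\Big|\int\varphi\cdot dN\Big|^q\,\Big|\,X\Big]^{1/q}\le C_q(\|\varphi\|_1+\|\varphi\|_q), \tag{A.1}$$

$$\operatorname{Var}\Big(\int\varphi\cdot dN\,\Big|\,X\Big)\ge c\|\varphi\|_2^2. \tag{A.2}$$

Inequality (A.1) also holds for the process started at time zero.

*Proof.* Given $X$, the integral is a Poisson sum over clusters. Its cumulant of order $q$ is
$$\sum_i\int g_i(X(s))\,\mathbb E\Big(\int\varphi(s+u)\cdot\mathcal C_i(du)\Big)^q ds .$$
By Hölder's inequality and Fubini's theorem, this is at most $g_+\sum_i\mathbb E|\mathcal C_i|^q\,\|\varphi\|_q^q$ in absolute value. Apply this bound at all orders up to $q$, with the coordinates of $\varphi$ replaced by their absolute values. Interpolating between $L^1$ and $L^q$ gives (A.1).

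Put $\psi_i(s)=\mathbb E\int\varphi(s+u)\cdot\mathcal C_i(du)$. By Jensen's inequality, the second cumulant is at least $g_-\|\psi\|_2^2$. The branching property gives
$$\varphi(s)=\psi(s)-\int h_\theta(u)^\top\psi(s+u)\,du .$$
Hence $\|\varphi\|_2\le C\|\psi\|_2$ by Young's inequality, which proves (A.2). ∎

Translations are equicontinuous on compact subsets of $L^1\cap L^2$, and $(n+1)\Delta\to0$. So (A.1) implies

$$\sup_{\vartheta\in\Theta}\ \sup_{|t-t'|\le(n+1)\Delta}\Big(\|Y^\vartheta(t)-Y^\vartheta(t')\|_2+\|\nabla Y^\vartheta(t)-\nabla Y^\vartheta(t')\|_2\Big)\to0 . \tag{A.3}$$

**Lemma A.2.** The stationary version of $(X,N)$ is strongly mixing, with coefficient at most $Ce^{-cu}$ at distance $u$.

Moreover, let $s=\sqrt T$. Under $\mathbb P_{\theta,g}$, consider the restrictions of $(X,N)$ to $[s-2L,2s+L]$ and to $[3s-2L,T]$. Their joint law is within $Ce^{-cs}$, in total variation, of the product of their stationary laws.

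*Proof.* The probability that some immigrant born before $t$ has a descendant after $t+u$ is at most $Ce^{-cu}$.

For the first claim, keep on $[u,\infty)$ only the clusters born after $u/2$. This changes the process with probability at most $Ce^{-cu}$. The result depends only on $X$ after $u/2$ and on noise independent of $\mathcal F_0$. The Markov property and Assumption 2.2 conclude.

For the second claim, keep only the clusters born after $s/2$ in the first interval, and after $5s/2$ in the second. This changes the data with probability at most $Ce^{-cs}$. The modified restrictions are independent given $X$. They depend on $X$ only through $[s/2,2s+L]$ and $[5s/2,T]$ respectively. By Assumption 2.2, these two pieces of path are within $Ce^{-cs}$ of independent stationary pieces. Making the same modification in two independent stationary copies completes the proof. ∎

Call a stationary sequence $U$ *local* if $U(l)$ depends only on $(X,N)$ in $[t_l-2L,t_l+L]$, and $\mathbb E[|U(l)|^q\mid X]\le T^{o(1)}$ for each $q$. The product of two local sequences is local. Each $Q_j$ at most doubles the essential supremum of $\mathbb E[|U|^q\mid X]^{1/q}$. Since $2^n=T^{o(1)}$, applying at most $n+2$ of these operators preserves locality.

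**Lemma A.3.** Let $I$ be $I_1$ or $I_2$, and let $S=|I|\Delta$. In the stationary version, every local $U$ satisfies

$$\operatorname{Var}\langle U\rangle\le CLS^{-1}\,\mathbb EU^2+\text{negligible}. \tag{A.4}$$

Call a cell $A$ *heavy* if $\pi(A)\ge k^2/S$. Let $\Omega_T$ be the event that $\langle\mathbf 1\{X_{\cdot-j}\in A\}\rangle\ge\pi(A)/2$ for all heavy $A$ and all $j\le n$. Then $\mathbb P(\Omega_T)\to1$. If $U$ is local and $\Pi_jU=0$, then

$$\mathbb E\big[\mathbf 1_{\Omega_T}\|\hat\Pi_jU\|_I^2\big]\le T^{o(1)}k^3/S. \tag{A.5}$$

*Proof.* For frames at distance at most $4L$, bound the covariance by $\mathbb EU^2$. For the others, Lemma A.2 and Davydov's inequality bound it by $Ce^{-cL}\|U\|_4^2$. This proves (A.4). Chebyshev's inequality then gives $\mathbb P(\Omega_T^c)\le CnL/k+o(1)\to0$.

Write $\mathbf 1_A$ for $\mathbf 1\{X_{\cdot-j}\in A\}$. Summing over visited cells,
$$\|\hat\Pi_jU\|_I^2=\sum_A\langle U\mathbf 1_A\rangle^2/\langle\mathbf 1_A\rangle .$$
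Each $U\mathbf 1_A$ is centered, with second moment at most $T^{o(1)}\pi(A)$. By (A.4), the heavy cells contribute at most $T^{o(1)}k/S$ in expectation on $\Omega_T$. By Cauchy–Schwarz, any other cell contributes at most $\langle U^2\mathbf 1_A\rangle$, whose expectation is at most $T^{o(1)}k^2/S$. There are at most $k$ such cells. ∎

Since $k\le T^{1/8}$, a sum of $O(n)$ norms $\|\hat\Pi_jU\|_I$ of this kind is $\prec T^{-1/16}$ on $I_1$ and $\prec T^{-5/16}$ on $I_2$. Finally, the relations $\hat\Pi_j\Pi_j=\Pi_j$ and $\hat\Pi_j(\chi_jU)=\hat\Pi_jU$ give

$$\hat\Pi_jU=\Pi_jU+\hat\Pi_jQ_jU,\qquad \hat Q_jU=Q_jU-\hat\Pi_jQ_jU . \tag{A.6}$$

## Appendix B. Proof of Theorem 3.1

Fix a sequence $(\theta,g)=(\theta_T,g_T)$. By Lemma A.2, we may assume that the two blocks come from independent stationary copies. We omit the component index when possible and treat vectors coordinatewise.

Put
$$G=\frac1\Delta\int_0^\Delta P_ug\,du,\qquad \bar\lambda(l)=\frac1\Delta\int_{t_l}^{t_{l+1}}\lambda(t)\,dt,$$
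$$\xi'(l)=\frac1\Delta\int_{t_l}^{t_{l+1}}g(X(t))\,dt-G(X_l),\qquad \xi(l)=\frac{M(t_{l+1})-M(t_l)}\Delta+\xi'(l).$$
Both $\xi(l)$ and $\xi'(l)$ are centered given $\mathcal F_{t_l}$, and $|\xi'|\le g_+$. The sequence $R=R^\theta$ is local. Truncating the kernel at $L$ has a negligible effect, so
$$R(l)=G(X_l)+\xi(l)+\text{negligible}.$$
Splitting the integral defining $G$ at $u=\Delta^2$ and using (3.3), we get

$$\|QG\|_\infty\le g_+(\Delta+\eta)\to0. \tag{B.1}$$

Let $R_j=Q_j\cdots Q_0R$, $e=Q_n\cdots Q_0\,G(X_\cdot)$ and $\chi=\chi_0\cdots\chi_n$. Each $\Pi_j$ annihilates the product of $\xi(l)$ with a bounded $\mathcal F_{t_l}$-measurable factor. Therefore, up to negligible terms,

$$R_0=QG(X_\cdot)+\chi_0\xi,\qquad R_n=e+\chi\xi. \tag{B.2}$$

Proposition 3.3, with $j=0$ and $f=QG$, gives

$$\big|\mathbb E[e(l)\mid\mathcal F_{t_{l-n}}]\big|\le g_+\eta^n. \tag{B.3}$$

In particular, $\mathbb E[R_n(l)\mid\mathcal F_{t_{l-n}}]$ is negligible.

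### B.1 Consistency of the pilot

Here $I=I_1$, and inner products are summed over components. Let $u^\vartheta=y^\vartheta-y^\theta$. By (A.3), $D-y^\theta=R+\varepsilon$ with $\|\varepsilon\|_2\to0$. The definition of $\tilde\theta$ gives
$$\|\hat Q_0u^{\tilde\theta}\|_I^2\le2\langle u^{\tilde\theta},\hat Q_0R\rangle+2\langle\hat Q_0u^{\tilde\theta},\varepsilon\rangle .$$

The map $\vartheta\mapsto u^\vartheta(l)$ has an $\mathcal F_{t_l}$-measurable Lipschitz constant $\bar Y(l)$, whose moments are bounded by (A.1). Hence $\sup_\vartheta\|u^\vartheta\|_I=O_{\mathbb P}(1)$. Also, $\hat Q_0R=R_0-\hat\Pi_0R_0$ and $\|\hat\Pi_0R_0\|_I\prec T^{-1/16}$. With (B.1) and (B.2), this yields
$$\|\hat Q_0u^{\tilde\theta}\|_I^2\le2\sup_\vartheta|\langle u^\vartheta,\chi_0\xi\rangle|+o_{\mathbb P}(1).$$

For each $\vartheta$, the inner product is an average of martingale differences, with variance at most $T^{-1/2+o(1)}$. Its Lipschitz constant in $\vartheta$ is at most $\langle\bar Y,|\xi|\rangle$, whose expectation is at most $C\,\mathbb E[\bar Y(1+|\bar\lambda|)]\le C$. A finite net of $\Theta$ therefore shows that the supremum is $o_{\mathbb P}(1)$.

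By Lemma A.3 and (A.6), $\|\hat Q_0u^\vartheta\|_I^2-\mathbb E|Q_0u^\vartheta|^2\to0$ in probability for each $\vartheta$. The same net argument makes this convergence uniform. Since $\Pi_0u^\vartheta$ is a function of $X$, (A.2) and (2.1) give
$$\mathbb E|Q_0u^\vartheta|^2\ge\sum_i\mathbb E\big[\chi_0\operatorname{Var}(u_i^\vartheta\mid X)\big]\ge c|\vartheta-\theta|^2-o(1).$$
Thus $\tilde\theta-\theta\to0$ in probability.

Next, by (A.6),
$$\hat\Pi_0(D-y^{\tilde\theta})=\Pi_0R+\hat\Pi_0R_0+\hat\Pi_0(\varepsilon-u^{\tilde\theta}).$$
The right side is within $o_{\mathbb P}(1)$ of $\Pi G(X_\cdot)$ for $\|\cdot\|_I$, and clipping on the cells does not increase this distance. On $\Omega_T$, the $\pi$-mass of a heavy cell is at most twice its empirical frequency. The other cells and $B^c$ have total mass tending to zero. Hence $\|\tilde g-\Pi G\|_{L^2(\pi)}\to0$ in probability.

For fixed $f\in L^2(\pi)$, approximation by continuous compactly supported functions shows that

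$$\Pi f\to f\ \text{ in }L^2(\pi),\qquad f(X(t))\to f(X(0))\ \text{ in }L^2\text{ as }t\downarrow0. \tag{B.4}$$

So, when $g$ is fixed, $\|\tilde g-g\|_{L^2(\pi)}\to0$ in probability.

The pilot is independent of the second block. It therefore suffices to continue with an arbitrary deterministic sequence $(\tilde\theta,\tilde g)\in\Theta\times\mathcal G$ such that $\tilde\theta-\theta\to0$. For part 2, we may also assume that $\tilde g\to g$ in $L^2(\pi)$. From now on, $I=I_2$.

### B.2 The population instrument

Let $r=\Pi_n(wZ)/\Pi_nw$ and $H=\chi_nw(Z-r)$. We have $w\le1/g_-$. By (A.1), $Z$ and $1/w$ have bounded conditional moments given $X$, and Jensen's inequality gives $\mathbb E[w\mid X]\ge c$. Thus $|r|\le C$ and $\mathbb E[|H|^q\mid X]\le C_q$. Moreover, $H(l)$ is $\mathcal F_{t_{l-n}}$-measurable and $\Pi_nH=0$.

Since $\hat r-r=\hat\Pi_nH/\hat\Pi_nw$ and $w\ge1/L$, Lemma A.3 gives

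$$\hat H=H-w(\hat r-r),\qquad\|\hat r-r\|_I\prec T^{-5/16}. \tag{B.5}$$

Define $H_{n+1}=H$. For $0\le j\le n$, put $H_j=Q_jH_{j+1}$ and $v_j=\Pi_jH_{j+1}$. Then $v_n=0$. For $j<n$, $v_j(l)$ is a function of $X_{l-j}$ bounded by $C2^n$. Self-adjointness of the projections and Proposition 3.3 give

$$\|v_j\|_2^2=\mathbb E[H_{j+1}v_j]=\mathbb E[H\,Q_n\cdots Q_{j+1}v_j]\le C2^n\eta . \tag{B.6}$$

Iterating $H_j=\chi_jH_{j+1}-v_j$ gives $\|H_0-\chi H\|_2\le\sum_j\|v_j\|_2\to0$. Also,
$$\mathbb P(\chi=0)\le\mathbb P\Big(\sup_{0\le t\le 1}|X(t)|\ge1/\Delta\Big)\to0 .$$
Therefore

$$\|H_0-H\|_2\to0. \tag{B.7}$$

Now set
$$J_T=\sum_i\mathbb E[H_iZ_i^\top]=\sum_i\mathbb E\big[\chi_nw_i(Z_i-r_i)^{\otimes2}\big],$$
$$V_T=\sum_i\mathbb E[H_iH_i^\top D_i]=\sum_i\mathbb E[H_iH_i^\top\bar\lambda_i].$$
These matrices are bounded. To bound them below, take a unit vector $v$ and put $U_i=\chi_nv^\top(Z_i-r_i)$. Inequality (2.1) implies $\|v^\top\nabla h_\theta\|_2\ge c$, and the same holds at $\tilde\theta$ for large $T$. Since $\chi_n$ and $r_i$ are functions of $X$, (A.2) gives $\sum_i\mathbb EU_i^2\ge c$. By Cauchy–Schwarz,
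$$(\mathbb EU_i^2)^2\le\mathbb E[w_i^2U_i^2]\ \mathbb E[w_i^{-2}U_i^2]\le C\,\mathbb E[w_i^2U_i^2].$$
Both $v^\top J_Tv$ and $v^\top V_Tv$ are at least $g_-\sum_i\mathbb E[w_i^2U_i^2]$. Hence, for large $T$,

$$c\,\mathrm{Id}\le J_T\le C\,\mathrm{Id},\qquad c\,\mathrm{Id}\le V_T\le C\,\mathrm{Id}. \tag{B.8}$$

### B.3 Replacing the empirical projections

Let $\hat R_n=\hat Q_n\cdots\hat Q_0R$. Let $\tilde H_j=\hat Q_j\cdots\hat Q_nH$, with $\tilde H_{n+1}=H$. Repeated use of (A.6) gives

$$\hat R_n=R_n-\sum_{j=0}^n\hat Q_n\cdots\hat Q_{j+1}\hat\Pi_jR_j . \tag{B.9}$$

In the same way, $\|\tilde H_j-H_j\|_I\le\sum_{q=j}^n\|\hat\Pi_qH_q\|_I$. The sequences $R_j$ and $H_j$ are local, and $\Pi_jR_j=\Pi_jH_j=0$. Lemma A.3 therefore yields

$$\|\hat R_n-R_n\|_I+\max_j\|\tilde H_j-H_j\|_I\le\sum_{j=0}^n\big(\|\hat\Pi_jR_j\|_I+\|\hat\Pi_jH_j\|_I\big)\prec T^{-5/16}. \tag{B.10}$$

The product of two errors of this size is $\prec T^{-5/8}$, and so is $o_{\mathbb P}(T^{-1/2})$.

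We first replace $\hat H$ by $H$. The sequence $\hat r-r$ lies in the range of $\hat\Pi_n$. By (B.5) and (B.10),
$$\langle H-\hat H,\hat R_n\rangle=\langle\hat r-r,\ \hat\Pi_n(wR_n)\rangle+o_{\mathbb P}(T^{-1/2}).$$
Write $\hat\Pi_n(wR_n)=\Pi_n(wR_n)+\hat\Pi_nQ_n(wR_n)$. The first term is negligible by (B.2) and (B.3), because $w(l)$ is bounded and $\mathcal F_{t_{l-n}}$-measurable. The second has norm $\prec T^{-5/16}$. Thus $\langle H-\hat H,\hat R_n\rangle=o_{\mathbb P}(T^{-1/2})$.

Next, (B.9) and (B.10) give
$$\langle H,R_n-\hat R_n\rangle=\sum_j\langle\tilde H_{j+1},\hat\Pi_jR_j\rangle=\sum_j\langle H_{j+1},\hat\Pi_jR_j\rangle+o_{\mathbb P}(T^{-1/2}).$$
By (A.6), $\hat\Pi_jH_{j+1}=v_j+\hat\Pi_jH_j$. Therefore
$$\langle H_{j+1},\hat\Pi_jR_j\rangle=\langle v_j,R_j\rangle+\langle\hat\Pi_jH_j,\hat\Pi_jR_j\rangle .$$
The second terms sum to $o_{\mathbb P}(T^{-1/2})$ by (B.10).

Each first term has mean exactly zero, since $\Pi_jR_j=0$. As $v_j$ is a function of $X$, (B.6) gives $\mathbb E[v_j^2R_j^2]\le T^{o(1)}\eta$. By (A.4), the variance of $\langle v_j,R_j\rangle$ is at most $T^{-1+o(1)}\eta$. Since $\eta$ is a fixed negative power of $T$, these terms also sum to $o_{\mathbb P}(T^{-1/2})$. We have proved

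$$\Psi(\theta)=\sum_i\langle H_i,R_{n,i}\rangle+o_{\mathbb P}(T^{-1/2}). \tag{B.11}$$

### B.4 Central limit theorem for the estimating function

Insert (B.2) into (B.11). The variable $H(l)e(l)$ is $\mathcal F_{t_l}$-measurable. Its second moment is bounded, because $e$ is a function of $X$ and $\|e\|_2\le g_+$. By (B.3), the product of two such variables at least $n$ frames apart has negligible expectation. Since $|I|\Delta\sim T$,
$$T\,\mathbb E|\langle H,e\rangle|^2\le Cn\Delta+o(1)\to0 .$$
Orthogonality of martingale differences also gives $T\,\mathbb E|\langle H,\chi\xi'\rangle|^2\le C\Delta\to0$. It follows that

$$\sqrt T\,\Psi(\theta)=\frac{\sqrt T}{|I|\Delta}\sum_i\sum_{l\in I}\chi(l)H_i(l)\big(M_i(t_{l+1})-M_i(t_l)\big)+o_{\mathbb P}(1).$$

The main term is the integral of a predictable process against $M$. Its predictable variation is $(1+o(1))\sum_i\langle\chi H_iH_i^\top\bar\lambda_i\rangle$. The sequence $\bar\lambda$ is local up to a negligible term, and $\mathbb P(\chi=0)\to0$. So this variation equals $V_T+o_{\mathbb P}(1)$ by (A.4). The fourth-moment quantity in the central limit theorem is $O(1/T)$. Arguing along subsequences on which $V_T$ converges, we obtain

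$$\sqrt T\,V_T^{-1/2}\Psi(\theta)\xrightarrow{\mathcal L}\mathcal N(0,\mathrm{Id}). \tag{B.12}$$

### B.5 Proof of part 1

Let $\bar Z^\vartheta(l)=\Delta^{-1}\int_{t_l}^{t_{l+1}}\nabla Y^\vartheta(t)\,dt$. By self-adjointness,
$$-\nabla\Psi(\vartheta)=\sum_i\big\langle(\hat Q_0\cdots\hat Q_n\hat H_i)\,(\bar Z_i^\vartheta)^\top\big\rangle .$$
By (B.5), (B.7) and (B.10), $\|\hat Q_0\cdots\hat Q_n\hat H-H\|_I=o_{\mathbb P}(1)$. By (A.3) and the bound on second derivatives,
$$\|\bar Z^\vartheta-Z\|_I\le o_{\mathbb P}(1)+O_{\mathbb P}(1)\,|\vartheta-\tilde\theta|$$
uniformly in $\vartheta$. Let $\mathcal B$ be the closed ball with center $\theta$ and radius $3|\tilde\theta-\theta|+T^{-1/4}$. It lies in $\Theta$ for large $T$. With (A.4), we get
$$\sup_{\vartheta\in\mathcal B}|\nabla\Psi(\vartheta)+J_T|=o_{\mathbb P}(1).$$

By (B.8) and (B.12), with probability tending to one the map $\vartheta\mapsto\vartheta+J_T^{-1}\Psi(\vartheta)$ is a contraction of $\mathcal B$ into itself, with ratio at most $1/2$. Its fixed point $\theta'$ is the only zero of $\Psi$ in $\mathcal B$, and $|\theta'-\theta|=O_{\mathbb P}(T^{-1/2})$.

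Any zero at least as close to $\tilde\theta$ as $\theta'$ lies within $2|\tilde\theta-\theta|+|\theta'-\theta|$ of $\theta$. With probability tending to one it therefore lies in $\mathcal B$, so that $\hat\theta=\theta'$. Taylor's formula gives
$$\sqrt T(\hat\theta-\theta)=J_T^{-1}\sqrt T\,\Psi(\theta)+o_{\mathbb P}(1).$$

All moments of $D$ are $T^{o(1)}$, so $\max_{l\in I}|D(l)|\prec1$. Hence (B.5) and (A.4) give $\hat J=J_T+o_{\mathbb P}(1)$ and $\hat V=V_T+o_{\mathbb P}(1)$. Together with (B.8) and (B.12), this proves part 1.

### B.6 Proof of part 2

Let $(\theta,g)$ be fixed, and evaluate all sequences at $l=n$, so that $t_{l-n}=0$. Convergence of the pilot and (A.1) give $Z\to Z^*$ and $w\to1/\lambda^*$ in every $L^q$, $q<\infty$.

By (B.4), the numerator and denominator of $r$ converge in $L^2$ to those of $r^*(X(0))$. The function $r^*$ is bounded, by the argument used for $r$. Thus $r\to r^*(X(0))$ boundedly in probability, and $H\to(Z^*-r^*(X(0)))/\lambda^*$ in every $L^q$.

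Finally, $\bar\lambda(n)\to\lambda^*$ in $L^2$ by (A.3) and (B.4). Hence $J_T\to\Gamma$ and $V_T\to\Gamma$. Positive definiteness follows from (B.8), and the remaining claims follow from part 1. ∎

## Appendix C. Proof of Theorem 3.2

Consider a sequence (3.2) that lies in the model for large $T$. Let $\lambda'$ be the intensity computed on the observed path with $(\theta_T,g_T)$, and put $\delta_i=(\lambda_i'-\lambda_i)/\lambda_i$. The law of $X$ is unchanged. So the log-likelihood ratio of the complete data is

$$\sum_i\int_0^T\delta_i\,dM_i+\sum_i\int_0^T\big(\log(1+\delta_i)-\delta_i\big)\,dN_i .$$

By Taylor's formula and (A.1),
$$\sqrt T\,\delta_i(t)=\frac{u^\top\nabla\lambda_i(t)+f_i(X(t^-))}{\lambda_i(t)}+O(T^{-1/2})$$
in every $L^q$, uniformly in $t$. Discard an initial interval of length $O(\sqrt T)$, truncate the kernel at $L$, and apply Lemma A.2 and (A.4). This gives, in probability,

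$$\sum_i\int_0^T\delta_i^2\lambda_i\,dt\to\tau^2:=\sum_i\mathbb E\frac{\big(u^\top Z_i^*+f_i(X(0))\big)^2}{\lambda_i^*}.$$

Moreover, $\sum_i\mathbb E\int_0^T\delta_i^4\lambda_i\,dt=O(1/T)$. It follows that $\sum_i\int\delta_i^2\,dN_i\to\tau^2$ in probability, and that the largest value of $|\delta_i|$ at a jump of $N_i$ tends to zero in probability. The log-likelihood ratio therefore equals

$$\sum_i\int_0^T\delta_i\,dM_i-\frac{\tau^2}2+o_{\mathbb P}(1),\qquad\text{where }\ \sum_i\int_0^T\delta_i\,dM_i\xrightarrow{\mathcal L}\mathcal N(0,\tau^2). \tag{C.1}$$

In particular, $\mathbb P_{\theta_T,g_T}$ is contiguous to $\mathbb P_{\theta,g}$ on $\mathcal F_T$. So $\hat\Sigma\to\Gamma^{-1}$ under this sequence too. Theorem 3.1(1) then gives $\sqrt T(\hat\theta-\theta_T)\to\mathcal N(0,\Gamma^{-1})$, which is regularity.

Now take $f_i=-u^\top r_i^*$, using a bounded version of $r^*$. Then $\tau^2=u^\top\Gamma u$. The martingale in (C.1) equals $u^\top S_T+o_{\mathbb P}(1)$, where $S_T$ does not depend on $u$ and converges in law to $\mathcal N(0,\Gamma)$. This submodel is thus locally asymptotically normal, with nonsingular information $\Gamma$. Hájek's theorem [23] states that, in such a model, the limit law of a regular estimator is a convolution with $\mathcal N(0,\Gamma^{-1})$. ∎

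## Appendix D. Proof of Theorem 3.4

**The covariate.** Cut time into cycles by a stationary renewal process whose interarrival law is uniform on $[1,2]$. Give each cycle an independent uniform label in $[0,1]$. Let $X(t)$ consist of the age of the current cycle, the length of the previous cycle, and the labels of these two cycles. This is a càdlàg Markov process.

From any state, the first renewal occurs by time 2. The time of the eleventh renewal therefore has a density bounded below on $[14,18]$, uniformly in the initial state. When that time lies in $[14,18]$, it determines $X(22)$ together with the subsequent cycles. So $P_{22}$ satisfies Doeblin's condition, and Assumption 2.2 holds.

**A hidden signal.** Take a unit-rate Poisson process with independent symmetric marks $\pm1$. Let $\zeta(t)$ be the mark of its last point in $(t-1,t]$, or zero if there is none. The process $\zeta$ is stationary, bounded, centered and 1-dependent. For $0\le t\le1$, the same point defines $\zeta(0)$ and $\zeta(t)$ with probability $e^{-t}(1-e^{-(1-t)})$. Hence the covariance of $\zeta$ is
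$$\gamma(t)=(e^{-|t|}-e^{-1})_+ .$$

**Two hypotheses.** Put $u=2z$ and $\theta_T=u/\sqrt T$. Under the first hypothesis, $\theta=\theta_T$ and $g\equiv1-\theta_T\int_0^\infty\gamma$. Then $N$ is independent of $X$. Call its law $\mathsf H_T$.

Under the second hypothesis, $\theta=0$ and $g$ is drawn from the following prior. Divide $[0,1]$ into $\lceil T^3\rceil$ equal intervals. Attach to each an independent marked Poisson configuration on $[0,2]$. On each cycle, lay down the configuration attached to its label, cut at the end of the cycle. Build $\tilde\zeta$ from the resulting points as $\zeta$ was built above.

Cycles have length at least one, so $\tilde\zeta(t)$ is a Borel function of $X(t)$ once the configurations are fixed. Thus $g(X(t))=1+\sqrt{\theta_T}\,\tilde\zeta(t)$ defines a baseline in $\mathcal G$ for large $T$.

At most $T+3$ cycles are involved. With probability $1-o(1)$, their labels fall in distinct intervals. On this event, conditionally on $X$ and averaged over the prior, $\tilde\zeta$ has the law of $\zeta$. So, up to $o(1)$ in total variation, $N$ is independent of $X$ and is a Cox process with intensity $1+\sqrt{\theta_T}\,\zeta$. Call its law $\mathsf C_T$.

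**The two laws merge.** Let $\mathsf P$ be the unit Poisson law on $[0,T]$, and write $d\bar M=dN-dt$. Put
$$s^2=\int_0^\infty\gamma^2,\qquad \Lambda(x)=e^{ux-u^2s^2/2},\qquad S_T=\frac1{\sqrt T}\int_0^T\!\!\int_{(0,t)}\gamma(t-t')\,d\bar M(t')\,d\bar M(t).$$
The derivation of (C.1) does not use Assumption 2.3. Applied at $(\theta,g)=(0,1)$, it shows that under $\mathsf P$,
$$S_T\xrightarrow{\mathcal L}S\sim\mathcal N(0,s^2),\qquad \frac{d\mathsf H_T}{d\mathsf P}=\Lambda(S_T)+o_{\mathsf P}(1).$$

Under $\mathsf C_T$, split the outer integral in $S_T$ into unit intervals. The resulting variables have a fixed finite range of dependence and bounded fourth moments. Their covariances converge to those under $\mathsf P$, since $\theta_T\to0$. The mean of $S_T$ is
$$T^{-1/2}\,\theta_T\iint_{0<t'<t<T}\gamma(t-t')^2\,dt'\,dt\to us^2 .$$
The central limit theorem for finitely dependent arrays gives $S_T\to\mathcal N(us^2,s^2)$. This limit has density $\Lambda$ with respect to the law of $S$.

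Let $\Lambda_T=d\mathsf C_T/d\mathsf P$, and let $\zeta'$ be an independent copy of $\zeta$. The Poisson likelihood formula gives
$$\mathbb E_{\mathsf P}\Lambda_T^2=\mathbb E\exp\Big(\frac u{\sqrt T}\int_0^T\zeta\zeta'\,dt\Big)\to e^{u^2s^2}=\mathbb E\Lambda(S)^2 .$$
Indeed, $\zeta\zeta'$ is bounded, centered and 1-dependent, with covariance $\gamma^2$. So $T^{-1/2}\int_0^T\zeta\zeta'$ converges to $\mathcal N(0,2s^2)$. Its exponential moments are bounded, by Hoeffding's inequality applied to alternate unit intervals.

For every bounded continuous $\varphi$, expanding the square now gives
$$\mathbb E_{\mathsf P}\big(\Lambda_T-\varphi(S_T)\big)^2\to\mathbb E\big(\Lambda(S)-\varphi(S)\big)^2 .$$
Take $\varphi=\min(\Lambda,K)$ and let $K\to\infty$. This shows that $\Lambda_T-\Lambda(S_T)\to0$ in $\mathsf P$-probability. Since $\Lambda_T$ is bounded in $L^2$,
$$\|\mathsf C_T-\mathsf H_T\|=2\,\mathbb E_{\mathsf P}\big(\Lambda_T-d\mathsf H_T/d\mathsf P\big)_+\to0 .$$

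The two values of $\theta$ differ by $2z/\sqrt T$. So, for any estimator, the probabilities of an error of at least $z/\sqrt T$ under the two hypotheses add up to at least $1-o(1)$. ∎

## Appendix E. Proof of Proposition 2.4

By the semigroup property, $\|P_t(x,\cdot)-P_t(y,\cdot)\|$ is nonincreasing in $t$. The smallest admissible $\kappa(\ell)$ is therefore nondecreasing in $\ell$.

**Case 1.** Under these hypotheses, Theorem 7.1.1 of [24] gives
$$|P_tf(x)-P_tf(y)|\le Ct^{-1/2}\|f\|_\infty|x-y|\qquad\text{for }t\le1 .$$
Take $a=1$ and $\kappa(\ell)=C\sqrt\ell$.

**Case 2.** Let $P_t^0$ be the Gaussian kernel obtained for $F=0$. By the rank condition, its covariance is at least $ct^{2m-1}\mathrm{Id}$ for $t\le1$ [25]. Hence
$$\|P^0_t(x,\cdot)-P^0_t(y,\cdot)\|\le Ct^{-m}|x-y| .$$

Fix $x\in[-\ell,\ell]^m$ and $t\le1/\ell$. Stop both processes when they leave the unit ball centered at $x$. On this ball, $|F|\le C\ell^C$. By Girsanov's theorem and Pinsker's inequality, the stopped laws on $[0,t]$ differ by at most $C\ell^C\sqrt t$. The Gaussian process leaves the ball before $t$ with probability at most $C\ell\sqrt t$. Thus $\|P_t(x,\cdot)-P_t^0(x,\cdot)\|\le C\ell^C\sqrt t$.

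For $x,y\in[-\ell,\ell]^m$, we obtain
$$\|P_{1/\ell}(x,\cdot)-P_{1/\ell}(y,\cdot)\|\le C\ell^C\sqrt t+Ct^{-m}|x-y| .$$
If $0<|x-y|\le1$, choose $t=|x-y|^{1/(2m)}/\ell$. If $|x-y|>1$, use the trivial bound 2. This gives $a=1/(4m)$ with polynomial $\kappa$.

**Case 3.** The process has a smooth transition density solving the backward equation [26]. For bounded Borel $f$, the function $(t,x)\mapsto P_tf(x)$ is continuous for $t>0$, by non-explosion and Scheffé's lemma. It solves the backward equation in the sense of distributions, so it is smooth by Hörmander's theorem.

The linear map $f\mapsto P_{1/\ell}f$, from bounded Borel functions to $C^1([-\ell,\ell]^m)$, has a closed graph. It is therefore bounded, which gives Assumption 2.3 with $a=1$. ∎
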